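# A Bit Worse: The Worst-Case Regret of Information-Directed Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** On $K$-armed bandits, information-directed sampling with Shannon entropy has Bayesian regret at most $\sqrt{KT\log(K)/2}$, while its Tsallis variant has regret at most $\sqrt{2KT}$. Devraj, Van Roy and Xu showed that the standard analysis cannot remove the logarithm, and asked whether the algorithm really pays it. We show that it does: the Shannon bound is asymptotically exact, including its constant. Its order is unchanged when the arms are independent. For independent Bernoulli arms we prove matching upper and lower bounds of order $\sqrt{KT\log\log K}$, for large $K$ and $T\ge K(\log K)^{10}$.

## 1 Introduction

Information-directed sampling (IDS) chooses each action by minimizing the information ratio, which is squared expected regret divided by information gain. When the gain is measured with Shannon entropy, its Bayesian regret over $T$ rounds with $K$ arms is at most $\sqrt{KT\log(K)/2}$ [10, 11]. With the $1/2$-Tsallis entropy the bound becomes $\sqrt{2KT}$ [9], which has the optimal order.

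Devraj, Van Roy and Xu [4] asked whether this gap belongs to the algorithms or to their analyses. Their Theorem 4.1 gives a prior under which the Shannon information ratio is at least $K/20$ in the first round. This defeats any analysis based on a uniform bound on the ratio, but it does not bound the regret from below. In their experiments the ratio decays and the two algorithms perform alike. They left open whether Shannon-IDS has regret of order $\sqrt{KT}$ for every prior, and whether Tsallis-IDS is provably better for some prior.

We answer the first question negatively and the second positively. Our results are the following.

(i) There are Bernoulli bandits on which, with high probability, the information ratio of Shannon-IDS is $(1-o(1))K/2$ in **all** $T$ rounds. Its regret on them is $(1-o(1))\sqrt{KT\log(K)/2}$. Both constants match the known upper bounds.

(ii) Regret of order $\sqrt{KT\log K}$ also occurs with independent arms, each having at most three reward values.

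(iii) For independent Bernoulli arms, the worst-case regret has order exactly $\sqrt{KT\log\log K}$ once $K$ is large and $T\ge K(\log K)^{10}$. The upper bound covers every product prior, including the Beta priors simulated in [4].

### Literature Review

The information ratio and IDS are due to Russo and Van Roy [10, 11], and the Tsallis version to Lattimore and Szepesvári [9]. The closest work to ours is [4]. We know of no earlier lower bound for Shannon-IDS that exceeds order $\sqrt{KT}$, and of no earlier upper bound below order $\sqrt{KT\log K}$ for general independent Bernoulli arms.

Several ingredients have precedents. The optimality condition in Lemma 3.1, and the near-greediness of IDS that it implies, are known [7, 8]. The wastefulness of learning the exact optimal action motivates satisficing [12, 5]. Our examples combine the hidden good arm of [1] with noisy bisection [6] and a strong-converse argument from channel coding. The quadratic prior tail in Section 5 is the critical case for simple regret with infinitely many arms [3]. Lemma D.2 is in the spirit of the first-order information ratio bounds of [2].

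## 2 Problem Formulation

The arms are $\mathcal A=\{1,\dots,K\}$. A law $p_*$ on $[0,1]^K$ is drawn from a prior $P_*$, and given $p_*$ the reward vectors $R_1,R_2,\dots$ are i.i.d. with that law. Let $\theta_a$ be the mean of arm $a$ under $p_*$. Let $R_*=\max_a\theta_a$, and let $A_*$ be the smallest maximizer.

The arms are *Bernoulli* if rewards lie in $\{0,1\}$. They are *independent* if the $K$ marginal reward laws are independent under $P_*$. Posteriors inherit both properties.

### 2.1 Policy and Bayesian Regret

At time $t\ge0$ a policy $\pi$ draws $A_t$ from a distribution determined by the history $H_t$, and observes $R_{t+1,A_t}$. Its Bayesian regret is
$$\mathrm{Regret}(T,\pi)=\mathbb E\sum_{t=0}^{T-1}(R_*-\theta_{A_t}).$$

### 2.2 Notations and Definitions

We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on $H_t$, and set
$$p_t(a)=\mathbb P_t(A_*=a),\qquad m_t(a)=\mathbb E_t\theta_a,\qquad \Delta_t(a)=\mathbb E_tR_*-m_t(a),\qquad S_t=\min_a\Delta_t(a).$$
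For Bernoulli laws with means $u$ and $v$, the relative entropy is $\mathrm{kl}(u,v)$ and the squared Hellinger distance is
$$\mathrm{hel}(u,v)=(\sqrt u-\sqrt v)^2+(\sqrt{1-u}-\sqrt{1-v})^2\le \mathrm{kl}(u,v).$$
Logarithms are natural. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide only absolute constants.

### 2.3 Information Ratio and Information Directed Sampling

The information gain of arm $a$ is the posterior mutual information between its reward and $A_*$:
$$g_t(a)=\sum_{b}p_t(b)\,D_{\rm KL}\big(\mathbb P_t(R_{t+1,a}\in\cdot\mid A_*=b)\,\|\,\mathbb P_t(R_{t+1,a}\in\cdot)\big).\tag{1}$$
Extend $\Delta_t$ and $g_t$ linearly to distributions on $\mathcal A$. The information ratio is $\Gamma_t(\pi)=\Delta_t(\pi)^2/g_t(\pi)$, with $0/0=0$.

Shannon-IDS, written $\pi^{\rm NDS}$ as in [4], minimizes $\Gamma_t$ at every time. Our results hold for every choice of minimizer. Tsallis-IDS, written $\pi^{\rm TDS}$, replaces $g_t$ by the expected decrease of $2\sum_b\sqrt{p_t(b)}$.

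## 3 Information Ratio and Bayesian Regret

For every prior, the results of [10, 11] give
$$\Delta_t(\pi^{\rm NDS})^2\le \frac K2\,g_t(\pi^{\rm NDS}),\qquad \mathbb E\sum_{t\ge0}g_t(A_t)\le\log K.\tag{2}$$
These and their Tsallis analogues [9] yield the bounds collected in [4, Proposition 3.3]:
$$\mathrm{Regret}(T,\pi^{\rm NDS})\le\sqrt{\tfrac12KT\log K},\qquad \mathrm{Regret}(T,\pi^{\rm TDS})\le\sqrt{2KT}.\tag{3}$$

To go further we need to know which arms IDS selects. The next two lemmas are proved in Appendix A.

**Lemma 3.1.** *Let $\pi$ minimize $\Gamma_t$ over distributions on $\mathcal C\subseteq\mathcal A$, with $\delta=\Delta_t(\pi)>0$ and $G=g_t(\pi)>0$. Then*
$$g_t(a)\le G\Big(\frac{2\Delta_t(a)}{\delta}-1\Big)\quad\text{for all }a\in\mathcal C,\tag{4}$$
*with equality on the support of $\pi$. Moreover, $\Delta_t(\pi^{\rm NDS})\le2S_t$ always holds.*

**Lemma 3.2.** *Suppose that $0<\Delta_-\le\Delta_t(a)\le\Delta_+$ on $\mathcal C$ and that $\max_{a\in\mathcal C}g_t(a)\ge\gamma>0$. If*
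$$g_t(a)<\gamma\Big(\frac{\Delta_-}{\Delta_+}\Big)^2\Big(\frac{2\Delta_t(a)}{\Delta_+}-1\Big)\quad\text{for all }a\notin\mathcal C,\tag{5}$$
*then Shannon-IDS selects an arm of $\mathcal C$ at time $t$.*

## 4 An Example That Attains the Bound

In the following example, one group of arms creates the regret, while a second group holds nearly all the entropy of $A_*$. A third group reveals that entropy at a steady rate.

**Example 4.1.** Fix a small $\eta>0$. Put $n=\lfloor\eta K\rfloor$, $J=K-2n$, $q=1-(1-\eta/J)^J$, and
$$\xi=\sqrt{\frac{(1-\eta)\log K}{2T}},\qquad \varepsilon=\frac{(1-\sqrt\eta)\,\xi\sqrt K}{2},\qquad D=\frac\varepsilon q,\qquad \mu=\frac12-(1-\eta)\varepsilon .$$
Draw a label $B$ uniformly from $\{1,\dots,n\}$. All rewards are Bernoulli.

- There are $J$ *long shots*. Independently of each other and of $B$, each has mean $\frac12+D$ with probability $\eta/J$, and mean $\frac12-D$ otherwise.
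- There are $n$ *candidates*. Candidate $i$ has mean $\frac12+\eta\xi\,\mathbb 1\{B=i\}$.
- There are $n$ *probes*. Probe $j$ has mean $\mu+\xi$ if $B\le j$, and mean $\mu-\xi$ otherwise.

Knowing $B$ is worth almost nothing, and a probe is never optimal. Nevertheless, with high probability Shannon-IDS plays only probes for the entire horizon.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every sufficiently small $\eta>0$, there is $K_0$ with the following property. If $K\ge K_0$ and $T\ge K_0K\log K$, then Shannon-IDS on Example 4.1 satisfies*
$$\mathbb P\Big(\min_\pi\Gamma_t(\pi)\ge(1-C\sqrt\eta)\frac K2\ \text{ for all }t<T\Big)\ge1-\eta$$
*and*
$$\mathrm{Regret}(T,\pi^{\rm NDS})\ge(1-C\sqrt\eta)\sqrt{\tfrac12KT\log K}.$$

The proof is in Appendix B. Combining the theorem with (3) gives the exact asymptotics.

**Corollary 4.2.** *As $K\to\infty$ and $T/(K\log K)\to\infty$,*
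$$\sup_{P_*}\mathrm{Regret}(T,\pi^{\rm NDS})=(1-o(1))\sqrt{\tfrac12KT\log K}.$$
*On some priors, the regret of Shannon-IDS is at least $(\frac12-o(1))\sqrt{\log K}$ times that of Tsallis-IDS.*

In particular, accounting for the temporal variation of the information ratio, as proposed in [4], cannot give an order $\sqrt{KT}$ bound for Shannon-IDS under every prior.

## 5 Independent Arms

The probes rely on dependence between arms. They can be replaced by independent *decoys*, each of which slowly reveals whether it has a negligible advantage over the others.

**Theorem 5.1.** *There are absolute constants $c>0$ and $K_0$ such that the following hold for $K\ge K_0$.*

*(a) For every $T\ge K\log K$, some prior with independent arms, each having at most three reward values, satisfies*
$$\mathrm{Regret}(T,\pi^{\rm NDS})\ge c\sqrt{KT\log K}.$$

*(b) For every $T\ge K\log\log K$, some prior with independent Bernoulli arms satisfies*
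$$\mathrm{Regret}(T,\pi^{\rm NDS})\ge c\sqrt{KT\log\log K}.$$

The proof is in Appendix C. In (a), a decoy reveals its type through a rare reward value. In (b), a decoy has mean $\frac12-U$, where $\mathbb P(0<U\le u)$ is proportional to $u^2$. This tail keeps some decoy informative across many scales of precision.

## 6 Accounting for the Number of Pulls

The iterated logarithm in Theorem 5.1(b) is the correct order.

**Theorem 6.1.** *For every $K\ge16$, every $T$ and every prior with independent Bernoulli arms,*
$$\mathrm{Regret}(T,\pi^{\rm NDS})\lesssim\sqrt{KT\log\log K}+K(\log K)^5.$$

**Corollary 6.2.** *For large $K$ and $T\ge K(\log K)^{10}$, the worst-case regret of Shannon-IDS over priors with independent Bernoulli arms is $\Theta(\sqrt{KT\log\log K})$.*

The proof, in Appendix D, starts from a property of product priors. Let $o_t(a)$ be the sum of the terms $b\ne a$ in (1).

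**Proposition 6.3.** *With independent Bernoulli arms, every policy satisfies $\mathbb E\sum_{t\ge0}o_t(A_t)\le1$.*

Thus all but one nat of the information comes from the terms $b=a$. We control these terms with a potential that compares $p_t(a)$ to the number of times arm $a$ has been pulled.

## 7 Conclusion

Shannon-IDS is not minimax optimal, even with independent Bernoulli arms. In that setting the loss is only of order $\sqrt{\log\log K}$, which is consistent with the similar performance of the two algorithms observed in [4]. Our lower bounds use priors that depend on $K$ and $T$, and they say nothing about moderate $K$. Two questions remain.

(i) What is the smallest additive term possible in Theorem 6.1?

(ii) Does Shannon-IDS have regret $O(\sqrt{KT})$ when the Bernoulli means are identically distributed as well as independent?

# Appendix

## Overview of the Appendix

Appendix A proves the lemmas of Section 3. Appendices B and C prove the lower bounds, and Appendix D proves the upper bound.

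We use the equivalent model in which each arm has its own reward sequence, and its $k$th pull reveals the $k$th entry. Given $p_*$, all entries are independent. We also use the following consequence of data processing and the variational formula for mutual information. For a Bernoulli arm and any $v\in(0,1)$,
$$g_t(a)\le\mathbb E_t\,\mathrm{kl}(\theta_a,v).\tag{6}$$

## A Proofs of Lemmas 3.1 and 3.2

**Proof of Lemma 3.1.** The derivative of $\log\Gamma_t$ at $\pi$, in the direction of the point mass at $a$, is
$$\frac{2(\Delta_t(a)-\delta)}{\delta}-\frac{g_t(a)-G}{G}.$$
It is nonnegative, which is (4). Both sides of (4) have average $G$ under $\pi$, so equality holds on the support.

If $S_t>0$, then $G>0$ for IDS by (2). Applying (4) to a minimizer of $\Delta_t$ gives $\delta\le2S_t$, since $g_t\ge0$. If $S_t=0$, the minimal ratio is zero and so $\Delta_t(\pi^{\rm NDS})=0$. ∎

**Proof of Lemma 3.2.** Let $\pi,\delta,G$ be as in Lemma 3.1. Then $\delta\in[\Delta_-,\Delta_+]$ and $\delta^2/G\le\Delta_+^2/\gamma$, so $G\ge\gamma(\Delta_-/\Delta_+)^2$. By (5), inequality (4) also holds outside $\mathcal C$, and there it is strict. Hence any $\pi'$ with mass outside $\mathcal C$ satisfies
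$$g_t(\pi')<G\big(2\Delta_t(\pi')/\delta-1\big)\le G\,\Delta_t(\pi')^2/\delta^2 .$$
Therefore $\Gamma_t(\pi')>\Gamma_t(\pi)$. ∎

## B Proof of Theorem 4.1

We have $\eta-\eta^2\le q\le\eta$, $\varepsilon^2\le1/(8K_0)$ and $\xi/\varepsilon\le4/\sqrt K$. Take $K_0$ large enough that $D\le\eta$, that $\xi\le\eta^2\varepsilon$, and that
$$\mathrm{kl}(\mu\pm\xi,\mu)\le(1+\eta/2)\,2\xi^2.\tag{7}$$
Let $\sigma$ be the first time at which $\max_i\mathbb P_t(B=i)>\eta$.

**Lemma B.1.** *Shannon-IDS plays a probe at every time $t<\sigma$, and $\Delta_t(\pi^{\rm NDS})\ge(2-O(\eta))\varepsilon$ at these times.*

**Lemma B.2.** *If $K_0$ is large enough, then $\mathbb P(\sigma\le T)\le\eta$.*

**Proof of Theorem 4.1.** For $t<\sigma$, (6) and (7) give $g_t(\pi^{\rm NDS})\le(1+\eta)2\xi^2$. With Lemma B.1,
$$\min_\pi\Gamma_t(\pi)\ge(1-O(\eta))\frac{2\varepsilon^2}{\xi^2}=(1-O(\sqrt\eta))\frac K2 .$$
By Lemma B.2, this holds for all $t<T$ with probability at least $1-\eta$. The regret is $\mathbb E\sum_{t<T}\Delta_t(\pi^{\rm NDS})$, so it is at least
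$$(1-O(\eta))\,2\varepsilon T=(1-O(\sqrt\eta))\sqrt{KT\log(K)/2}.\qquad∎$$

**Proof of Lemma B.1.** Suppose inductively that only probes were played before time $t<\sigma$. The long shots then retain their prior and are independent of $B$. Hence $\mathbb E_tR_*=\frac12+\varepsilon+(1-q)\eta\xi$.

We apply Lemma 3.2 with $\mathcal C$ the set of probes and $\Delta_\pm=(2-\eta)\varepsilon\pm2\xi$. Note that $\Delta_+\le2\varepsilon$ and $\Delta_-/\Delta_+=1-O(\eta)$.

*Probes.* No value of $B$ has posterior mass above $\eta$. So for some $j$, the number $F=\mathbb P_t(B\le j)$ is within $\eta/2$ of $\frac12$. Candidate $i$ is optimal exactly when $B=i$ and every long shot has the lower mean. Keeping only the candidates' terms in (1) and using Pinsker's inequality, probe $j$ has gain at least
$$(1-q)\,8\xi^2F(1-F)\ge(1-\eta)(1-\eta^2)\,2\xi^2=:\gamma .$$

*Candidates.* By (6) with $v=\frac12$, a candidate has gain at most $4\eta^2\xi^2$. Its expected regret is at least $\varepsilon-\xi$, so $2\Delta_t(a)/\Delta_+-1\ge\eta/3$. Thus (5) holds for small $\eta$.

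*Long shots.* By (6) with $v=\frac12-D$, a long shot has gain at most
$$\frac\eta J\,\mathrm{kl}\big(\tfrac12+D,\tfrac12-D\big)=(1+O(\eta))\frac{8\varepsilon D}K .$$
Its expected regret is at least $\varepsilon+D-2\eta D/J\ge D$. The right side of (5) is therefore at least
$$(1-O(\eta))\,2\xi^2\Big(\frac D\varepsilon-1\Big)=\frac{1-O(\eta)}{(1-\sqrt\eta)^2}\cdot\frac{8\varepsilon D}K .$$
Again (5) holds for small $\eta$, which completes the induction. ∎

**Proof of Lemma B.2.** Consider the first $t\wedge\sigma$ rewards, all of which come from probes. Let $Z_t(i)$ be their likelihood given $B=i$, divided by their likelihood under i.i.d. $\mathrm{Bernoulli}(\mu)$ rewards. Let $\bar Z_t=\frac1n\sum_iZ_t(i)$. At time $t\wedge\sigma$, the posterior mass of the true label is $Z_t(B)/(n\bar Z_t)$.

The process $1/\bar Z_t$ is a nonnegative martingale with mean one. So $\inf_t\bar Z_t\ge K^{-\eta/8}$, except with probability at most $K^{-\eta/8}$.

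Given $B$, the increments of $\log Z_t(B)$ are $O(\xi)$. By (7), their conditional means up to time $T$ sum to at most $(1-\eta/2)\log K$. Since $\xi^2T\le\log K$, Doob's inequality gives $\max_{t\le T}Z_t(B)\le K^{1-\eta/4}$, except with probability $O(1/(\eta^2\log K))$.

Outside these two exceptional events, the true label has mass at most $K^{1-\eta/8}/n\le\eta$ at time $T\wedge\sigma$. On $\{\sigma\le T\}$, however, the true label has mass above $\eta$ with conditional probability above $\eta$, given $H_\sigma$. Hence
$$\eta\,\mathbb P(\sigma\le T)\le K^{-\eta/8}+O\big(1/(\eta^2\log K)\big),$$
which is at most $\eta^2$ for large $K$. ∎

## C Proof of Theorem 5.1

### C.1 Reduction to a single arm

Let $K$ be large, $n=\lfloor\sqrt K\rfloor$, $0<\gamma\le1/K$ and $D=\sqrt{K\gamma}/16$.

A *decoy* is an arm with the following kind of prior. With probability $1/(8n)$ it is *top*, meaning that it has a fixed reward law $Q$ of mean $\frac12$. Otherwise its mean lies in $[\frac12-\frac D4,\frac12)$.

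After $k$ rewards from a decoy, let $w_k$ be the posterior probability that it is top, and let $Q_k$ be the predictive law of its next reward. Define
$$N=\inf\{k: w_k\le\tfrac12\text{ and }w_kD_{\rm KL}(Q\|Q_k)<2\gamma\}.$$

**Proposition C.1.** *Suppose that $n$ independent copies of $N$ sum to at least $T$ with probability at least $\frac12$. Then some prior with independent arms, consisting of $n$ decoys and $K-n$ Bernoulli arms, satisfies $\mathrm{Regret}(T,\pi^{\rm NDS})\ge T\sqrt{K\gamma}/192$.*

*Proof.* Let arms $1,\dots,n$ be decoys, and let arm $n+1$ have known mean $\frac12$. These arms form $\mathcal C$. Each of the other $J=K-n-1\ge K/2$ arms has mean $\frac12+D$ with probability $1/(2J)$, and mean $\frac12-D$ otherwise. The probability $q$ that at least one of them has the higher mean lies in $[\frac13,\frac12]$.

The sum of the decoys' posterior probabilities of being top is a nonnegative martingale started at $\frac18$. It exceeds $\frac12$ at some time with probability at most $\frac14$. So, with probability at least $\frac14$, this sum never exceeds $\frac12$ and the decoys' values of $N$ sum to at least $T$. We show by induction that on this event IDS stays in $\mathcal C$ for all $t<T$.

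Suppose that only arms of $\mathcal C$ have been played. Then $\mathbb E_tR_*=\frac12+qD$, so $\Delta_t\in[D/3,3D/4]$ on $\mathcal C$.

Since $t<T$, some decoy $a$ has been pulled a number $k$ of times that is smaller than its value of $N$. We have $A_*=a$ exactly when $a$ is top, no earlier decoy is top, and no arm has mean $\frac12+D$. Hence $p_t(a)\ge w_k/4$, and the term $b=a$ of (1) gives $g_t(a)\ge\gamma/2$.

Outside $\mathcal C$ we have $\Delta_t\ge D$. By (6), the gain there is at most
$$\frac1K\,\mathrm{kl}\big(\tfrac12+D,\tfrac12-D\big)\le\frac{17D^2}K=\frac{17\gamma}{256}<\frac\gamma2\Big(\frac49\Big)^2\Big(\frac83-1\Big).$$
Lemma 3.2 completes the induction. The regret is therefore at least $\frac14\cdot T\cdot\frac D3$. ∎

### C.2 Proof of part (a)

Put $s=n/(2T)$ and $\gamma=\log(8n)/(32T)$. For large $K$ we have $\gamma\le1/K$ and $s\le D/4$.

With probability $1-s$, the decoy pays $(\frac12-s)/(1-s)$. With probability $s$ it reveals its type, paying $1$ if it is top and $0$ otherwise. Its two possible means are $\frac12$ and $\frac12-s$.

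Before the first revealing reward,
$$w_kD_{\rm KL}(Q\|Q_k)=\frac{s\log(8n)}{8n}=2\gamma.$$
Hence $N$ is at least a geometric variable of mean $1/s$. A sum of $n$ such variables has mean $2T$ and variance at most $4T^2/n$. Chebyshev's inequality and Proposition C.1 give the claim. ∎

### C.3 Proof of part (b)

Put
$$M=\sqrt{\log n},\qquad \gamma=\frac{\log M}{2^{18}T},\qquad \omega^2=64nM\gamma,\qquad k_1=\lfloor\sqrt n/\omega^2\rfloor .$$
For large $K$ we have $M\ge64$, $\gamma\le1/K$ and $\omega\le D/4\le1/4$.

The decoy is Bernoulli with mean $\frac12-U$. If it is top, then $U=0$. Otherwise $U$ has the law $\nu$ on $[0,\omega]$ with $\nu([0,u])=(u/\omega)^2$. Write $\mathbb P^u$ for the law of the rewards given $U=u$, and $\mathbb P^\nu$ for the mixture over $\nu$.

Let $\ell_k(u)$ be the log-likelihood ratio of $\mathbb P^u$ to $\mathbb P^0$ on the first $k$ rewards. Then $\ell_k(0)=0$ and $-16k\le\ell_k''\le0$ on $[0,\omega]$. Define
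$$Z_k=\int e^{\ell_k}\,d\nu,\qquad d_k=\frac1{Z_k}\int ue^{\ell_k(u)}\,\nu(du),\qquad N'=k_1\wedge\inf\{k:Z_k>Md_k^2/\omega^2\}.$$

If $w_k\le\frac12$, then Bayes' rule gives $w_k\ge1/(16nZ_k)$, and the predictive mean is at most $\frac12-d_k/2$. By Pinsker's inequality,
$$w_kD_{\rm KL}(Q\|Q_k)\ge \frac{d_k^2}{32nZ_k}.$$
The right side is at least $2\gamma$ when $k<N'$. Hence $N\ge N'$.

**Lemma C.2.** $\mathbb E^\nu N'\ge2^{-10}M\log(M)/\omega^2=4T/n$.

Given the lemma, $\mathbb EN'\ge2T/n$ under the decoy's prior, and $\mathrm{Var}\,N'\le k_1\mathbb EN'$. By Chebyshev's inequality, $n$ independent copies sum to less than $T$ with probability at most $2k_1/T\lesssim n^{-1/2}$. Proposition C.1 now proves part (b), because $\log M\asymp\log\log K$.

**Proof of Lemma C.2.** *Case 1: $\mathbb P^0(N'=k_1)\ge\frac12$.* Let $\omega^{-2}\le k<k_1$ and $u\le1/(8\sqrt k)$. On the first $k$ rewards, the total variation distance between $\mathbb P^u$ and $\mathbb P^0$ is at most $u\sqrt{2k}<\frac14$. So $\mathbb P^u(N'>k)\ge\frac14$.

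Integrating over these $u$ gives $\mathbb P^\nu(N'>k)\ge1/(256k\omega^2)$. Summing over $k$ gives $\mathbb E^\nu N'\ge2^{-10}\log(n)/\omega^2$ for large $n$. This suffices, since $\log n=M^2\ge M\log M$.

*Case 2: $\mathbb P^0(N'<k_1)>\frac12$.* We first show that, for any rewards,
$$d_k\le\omega/4\quad\Longrightarrow\quad Z_k\le8(d_k/\omega)^2\exp(128kd_k^2).\tag{8}$$
By Markov's inequality, the probability measure $e^{\ell_k}\nu/Z_k$ gives mass at least $\frac12$ to $[0,2d_k]$. If $\ell_k$ were nondecreasing on $[0,4d_k]$, the interval $[2d_k,4d_k]$ would have at least three times that mass, which is impossible.

By concavity, $\ell_k$ therefore has a maximizer $\hat u<4d_k$, with $\hat u=0$ or $\ell_k'(\hat u)=0$. It follows that $\max\ell_k\le8k\hat u^2\le128kd_k^2$. Since $Z_k\le2\nu([0,2d_k])e^{\max\ell_k}$, we obtain (8).

Under $\mathbb P^0$, the process $Z_k$ is a martingale with mean one, so $\mathbb P^0(\sup_kZ_k>M/16)\le\frac14$. Thus the event $E=\{N'<k_1,\ Z_{N'}\le M/16\}$ has $\mathbb P^0(E)\ge\frac14$.

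On $E$ we have $Z_{N'}>Md_{N'}^2/\omega^2$, and hence $d_{N'}<\omega/4$. By (8),
$$N'd_{N'}^2\ge\frac{\log(M/8)}{128}\ge\frac{\log M}{256}.$$
Changing measure at the bounded stopping time $N'$ gives
$$\mathbb E^\nu N'=\mathbb E^0[N'Z_{N'}]\ge\frac M{\omega^2}\,\mathbb E^0\big[N'd_{N'}^2\mathbb 1_E\big]\ge\frac{M\log M}{2^{10}\omega^2}.\qquad∎$$

## D Proofs of Proposition 6.3 and Theorem 6.1

Throughout this appendix the arms are independent and Bernoulli.

### D.1 Proof of Proposition 6.3

Fix an arm $b$ and a value $y$. Let $\mathbb P^{b,y}$ be the law given $\theta_b=y$, and put $u_b(y)=\mathbb P^{b,y}(A_*=b)$. Let $\mathbb Q^{b,y}$ be $\mathbb P^{b,y}$ conditioned on $A_*=b$. Its relative entropy with respect to $\mathbb P^{b,y}$ is $-\log u_b(y)$.

By independence, an arm $a\ne b$ has predictive mean $m_t(a)$ under $\mathbb P^{b,y}$. Under $\mathbb Q^{b,y}$ its predictive mean is $\mathbb E_t[\theta_a\mid A_*=b,R_*=y]$. Apply data processing and the chain rule to the history, and average over $(b,y)=(A_*,R_*)$. This gives
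$$\mathbb E\sum_{t}\sum_a\mathbb 1\{A_t=a\ne A_*\}\,\mathrm{kl}\big(\mathbb E_t[\theta_a\mid A_*,R_*],\,m_t(a)\big)\le\mathbb E[-\log u_{A_*}(R_*)].$$
Given $H_t$, the action $A_t$ is independent of $\theta$. By convexity of $\mathrm{kl}$, the left side is therefore at least $\mathbb E\sum_to_t(A_t)$.

Order the pairs $(y,b)$ by $y$, breaking ties in favor of smaller $b$. Let $F$ be the distribution function of $(R_*,A_*)$ in this order. Then $F(y,b)$ is the probability that no arm beats $(y,b)$, while $u_b(y)$ is the probability that no arm other than $b$ does. So $u_b(y)\ge F(y,b)$. Since $\mathbb P(F(R_*,A_*)\le s)\le s$, the right side above is at most $\int_0^1\log(1/s)\,ds=1$. ∎

### D.2 Reduction to a hitting time

From now on the policy is Shannon-IDS. Put $L=\log K$ and $\Lambda=2\log L$. Fix $0<x\le L^{-4}$ and define
$$\gamma=x^2/K,\qquad T_1=\lceil K^2/x^2\rceil,\qquad \tau=T_1\wedge\inf\{t:S_t\le x\}.$$
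By (2), a round with $S_t>s$ has expected gain at least $2s^2/K$. Hence
$$\mathbb E\,\#\{t:S_t>s\}\le\frac{KL}{2s^2},\qquad\text{and in particular}\quad \mathbb E\tau\le\frac L{2\gamma}.\tag{9}$$
The main step replaces $L$ by $\Lambda$ in the second bound.

**Proposition D.1.** $\mathbb E\tau\lesssim\Lambda/\gamma$.

**Proof of Theorem 6.1.** Let $V\le T$ be the supremum of $\mathbb E\,\#\{t<T:S_t>2x\}$ over all priors with independent Bernoulli arms and all versions of Shannon-IDS.

The process $S_t=\mathbb E_tR_*-\max_am_t(a)$ is a nonnegative supermartingale. Once it is at most $x$, it later exceeds $2x$ with probability at most $\frac12$. Also, $\mathbb P(\tau=T_1)\le L/(2K)\le\frac14$ by (9). So the probability that $S_t>2x$ for some $t\ge\tau$ is at most $\frac34$.

At the first such time the posterior is again a product. Therefore $V\le O(\Lambda/\gamma)+\frac34V$, which gives $V\lesssim K\Lambda/x^2$.

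By Lemma 3.1,
$$\mathrm{Regret}(T,\pi^{\rm NDS})\le2\int_0^1\mathbb E\,\#\{t<T:S_t>s\}\,ds .$$
Use the bound on $V$ for $s\le L^{-4}$, and (9) for larger $s$. The integral is then at most a constant times
$$\int_0^\infty\min\Big\{T,\frac{K\Lambda}{s^2}\Big\}ds+\int_{L^{-4}}^\infty\frac{KL}{s^2}\,ds=2\sqrt{KT\Lambda}+KL^5.\qquad∎$$

The rest of the appendix proves Proposition D.1.

### D.3 Most pulls are informative about the pulled arm

Let $z_t(a)=\mathbb E_t[\theta_a\mid A_*=a]$, with $z_t(a)=m_t(a)$ if $p_t(a)=0$. Let $h_t(a)=\mathrm{hel}(z_t(a),m_t(a))$. When $t$ and $a$ are fixed, we write $p,z,m,h$ for $p_t(a),z_t(a),m_t(a),h_t(a)$. Then
$$g_t(a)=o_t(a)+p\,\mathrm{kl}(z,m).$$

A pull of $a$ multiplies $p$ by a factor $\rho$, equal to $z/m$ after a success and to $(1-z)/(1-m)$ after a failure. Conditionally on $H_t$ and $A_t=a$,
$$\mathbb E\rho=1,\qquad \mathbb E(\sqrt\rho-1)^2=h,\qquad \mathbb E[\rho\log\rho]=\mathrm{kl}(z,m),\qquad \rho\le1/p .$$

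Each $\sqrt{p_t(b)}$ is a supermartingale, and the one for the pulled arm has expected decrease $\sqrt p\,h/2$. Their sum starts at no more than $\sqrt K$. Together with (2) and Proposition 6.3, this shows that
$$\kappa_t(a):=o_t(a)+\sqrt{\frac{p_t(a)}K}\,h_t(a)+\frac{g_t(a)}L\qquad\text{satisfies}\qquad\mathbb E\sum_t\kappa_t(A_t)\le4.\tag{10}$$

For the next two lemmas, fix a time $t<\tau$ and drop it from the notation. Let $\pi$ be the IDS distribution, $\delta=\Delta(\pi)$ and $G=g(\pi)$. Then $\delta\ge S>x$, and $G\ge2\gamma$ by (2). Let $a^\circ$ be an arm with the largest posterior mean $m^\circ$, and put $v=\min\{m^\circ,1-m^\circ\}$.

**Lemma D.2.** $S^2\le64KG(v+S)$.

*Proof.* We have $S=\sum_ap(a)(z(a)-m^\circ)$. The arms with $u:=z-m^\circ\ge S/2$ contribute at least $S/2$ to this sum.

Fix such an arm and let $f=m^\circ-m\ge0$, so that $\Delta(a)=f+S\le2(u+f)$. By (4), $ph\le g(a)\le2G(f+S)/S$. The two terms of $h$ give
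$$h\ge\frac{(u+f)^2}{4\min\{z,1-m\}}.$$
Therefore
$$pu\le\frac{8G}S\cdot\frac{u(f+S)\min\{m^\circ+u,\ 1-m^\circ+f\}}{(u+f)^2}.$$
If $v=m^\circ$, the last fraction is at most $2v+(f+S)\le3v+S$. If $v=1-m^\circ$, it is at most $2v+2u\le4v$. Summing over at most $K$ arms gives $S/2\le32KG(v+S)/S$. ∎

Call an arm *steady* if
$$z\ge m/2,\qquad 1-z\ge(1-m)/2,\qquad ph\ge c_1\gamma.$$
Here $c_1\in(0,1)$ is an absolute constant fixed in the next proof.

**Lemma D.3.** *The mass that $\pi$ gives to arms that are not steady is $O(\kappa(\pi)/\gamma)$, where $\kappa(\pi)=\sum_a\pi(a)\kappa(a)$.*

*Proof.* If $G\ge\gamma L/128$, then $\kappa(\pi)\ge\gamma/128$ and there is nothing to prove. Assume $G<\gamma L/128$. Then (2) gives $S\le x\sqrt L\le1/L$, and Lemma D.2 gives $v+S\ge2/L$. Hence $v\ge1/L$.

On the support of $\pi$, put $r(a)=g(a)/G=2\Delta(a)/\delta-1$. We claim that every arm in the support with $r=r(a)\ge\frac14$ satisfies at least one of the following:

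- (A) $\kappa(a)\gtrsim r\gamma$;
- (B) $a$ is steady and $\Delta(a)\le S+\delta/8$.

If $o(a)\ge g(a)/2$, then (A) holds. Otherwise, with $k=\mathrm{kl}(z,m)$,
$$pk\ge rG/2\ge\max\{r\gamma,\ G/8\}.\tag{11}$$
By (4), $g(a^\circ)\le G$. Also, $\mathbb E_t[\theta_{a^\circ}\mid A_*=a]\le z$. Keeping only the term $b=a$ in $g(a^\circ)$ and using (11), we find that
$$z<m^\circ\quad\Longrightarrow\quad\mathrm{kl}(z,m^\circ)\le G/p\le8k.\tag{12}$$

*Case 1: both $z$ and $m$ are within $v/4$ of $m^\circ$.* On this interval, $\mathrm{kl}(s,s')\asymp\mathrm{hel}(s,s')\asymp(s-s')^2/v$. Both $z/m$ and $(1-z)/(1-m)$ are at least $3/5$, and $ph\gtrsim\gamma$ by (11). We choose $c_1$ so that this makes $a$ steady.

By (12), $(m^\circ-z)_+\lesssim|z-m|$. Hence $\Delta(a)-S=m^\circ-m\lesssim|z-m|\lesssim\sqrt h$. If (B) fails, then $\Delta(a)-S>S/8$, so $\Delta(a)\lesssim\sqrt h$. In that case
$$\kappa(a)\ge\sqrt{ph/K}\,\sqrt h\gtrsim\frac xK\,\Delta(a)\ge\frac xK\cdot\frac{r\delta}2\ge\frac{r\gamma}2,$$
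which is (A).

*Case 2: $z$ or $m$ is farther than $v/4$ from $m^\circ$.* By Pinsker's inequality, (12) and $m\le m^\circ$, both are within $3\sqrt k$ of $m^\circ$. Hence $k\gtrsim v^2\ge L^{-2}$.

For $0\le\rho\le1/p$ we have
$$\rho\log\rho-\rho+1\le9(\sqrt\rho-1)^2\log(e/p),$$
as one checks separately for $\rho\le4$ and $\rho>4$. Taking expectations gives $h\gtrsim k/\log(e/p)$.

If $p\le1/(KL^2)$, then $\sqrt{pK}\log(e/p)\lesssim1$, and so $\kappa(a)\ge\sqrt{p/K}\,h\gtrsim pk\ge r\gamma$. If $p>1/(KL^2)$, then $h\gtrsim L^{-3}$, and so
$$\kappa(a)\gtrsim\frac1{KL^4}\ge\frac xK\ge\frac{r\gamma}2,$$
where we used $r\le2/\delta\le2/x$. Thus (A) holds in both situations, and the claim is proved.

To finish, put $r^\circ=2S/\delta-1$. Every arm in the support has $r(a)\ge r^\circ$.

If $r^\circ\ge\frac14$, the claim shows that every unsteady arm in the support has $\kappa(a)\gtrsim\gamma$. The lemma follows.

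If $r^\circ<\frac14$, then (B) forces $r(a)<\frac12$, so (A) holds whenever $r(a)\ge\frac12$. Since $\sum_a\pi(a)r(a)=1$,
$$\kappa(\pi)\gtrsim\gamma\sum_{a:\,r(a)\ge1/2}\pi(a)r(a)\ge\gamma/2,$$
and the lemma again follows. ∎

### D.4 Concentration

Let $N_t(a)$ be the number of pulls of $a$ before time $t$. Put
$$n_0=\lceil x^{-2}\rceil,\qquad\beta=\frac{c_1\gamma}{32\Lambda}.$$

**Lemma D.4.** *There are variables $W_t\ge0$, determined by $(H_t,A_t)$, such that $\mathbb E\sum_{t<\tau}W_t\lesssim1$ and the following holds. Whenever $a=A_t$ and $n=N_t(a)\ge n_0$,*
$$\min\{p_t(a),\beta n\}\,h_t(a)\le4\beta\Lambda+W_t.\tag{13}$$

*Proof.* Let $\hat\theta_{a,n}$ be the average of entries $\lfloor n/2\rfloor+1,\dots,n$ of the reward sequence of arm $a$. Let
$$X_{a,n}=\big(n\,\mathrm{hel}(\theta_a,\hat\theta_{a,n})-\Lambda\big)_+ .$$
Chernoff's bound and $\mathrm{hel}\le\mathrm{kl}$ give $\mathbb P(n\,\mathrm{hel}(\theta_a,\hat\theta_{a,n})\ge s\mid\theta)\le2e^{-s/2}$. Hence $\mathbb E[X_{a,n}\mid\theta]\le4e^{-\Lambda/2}=4/L$.

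When $N_t(a)=n$, the average $\hat\theta_{a,n}$ is known at time $t$. The function $\sqrt{\mathrm{hel}}$ is a metric, and $\mathrm{hel}$ is convex in each argument. Therefore
$$nh\le2n\,\mathrm{hel}(z,\hat\theta_{a,n})+2n\,\mathrm{hel}(m,\hat\theta_{a,n})\le4\Lambda+2\mathbb E_t[X_{a,n}\mid A_*=a]+2\mathbb E_tX_{a,n}.$$
So (13) holds with
$$W_t=\frac2n\,\mathbb E_t\big[X_{a,n}\mathbb 1\{A_*=a\}\big]+2\beta\,\mathbb E_tX_{a,n}.$$
Set $W_t=0$ when $n<n_0$.

Each pair $(a,n)$ occurs in at most one round. The first terms of $W_t$ thus have expected sum at most
$$\sum_{n=n_0}^{T_1}\frac2n\sum_a\mathbb E\big[X_{a,n}\mathbb 1\{A_*=a\}\big]\le\frac8L\sum_{n=n_0}^{T_1}\frac1n\lesssim1,$$
because $T_1/n_0\le2K^2$.

For the second terms, the pair $(a,n)$ can occur before $\tau$ only on the event $\{N_\tau(a)>\lfloor n/2\rfloor\}$. This event does not depend on the entries of arm $a$ beyond the first $\lfloor n/2\rfloor$. It is therefore independent of $X_{a,n}$ given $\theta$. By (9), the second terms have expected sum at most
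$$\frac{8\beta}L\sum_a\sum_{n\ge0}\mathbb P\big(N_\tau(a)>\lfloor n/2\rfloor\big)=\frac{16\beta}L\,\mathbb E\tau\le\frac{8\beta}\gamma\lesssim1.\qquad∎$$

### D.5 Proof of Proposition D.1

Call a round $t<\tau$ *high* if the arm $a=A_t$ is steady, $n=N_t(a)\ge n_0$, and $p_t(a)\ge4\beta n$. Let $U$ be the number of other rounds before $\tau$.

**Step 1: $\mathbb EU\lesssim1/\gamma$.** At most $Kn_0\le2/\gamma$ rounds have $n<n_0$. By Lemma D.3 and (10), the expected number of pulls of unsteady arms before $\tau$ is $O(1/\gamma)$.

In every remaining round counted by $U$, the arm is steady and $p<4\beta n$. By (13),
$$c_1\gamma\le ph\le16\beta\Lambda+4W_t=c_1\gamma/2+4W_t .$$
Thus $W_t\ge c_1\gamma/8$. By Lemma D.4, the expected number of these rounds is also $O(1/\gamma)$.

**Step 2: a potential.** For $p,y\ge0$, define
$$\Phi(p,y)=\begin{cases}p^2/(2y),&p<y,\\ p-y/2,&p\ge y.\end{cases}$$
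This function is nonnegative and nonincreasing in $y$. As a function of $p$ it is convex and continuously differentiable, with derivative in $[0,1]$. For $y>0$ its second derivative is $\mathbb 1\{p<y\}/y\le1/p$.

For $y>0$ we claim that
$$\Phi(\rho p,y)-\Phi(p,y)-(\rho-1)p\,\partial_p\Phi(p,y)\le12\min\{p,y\}(\sqrt\rho-1)^2.\tag{14}$$
If $p\le2y$, the derivative bounds show that the left side is at most
$$p\min\{(\rho-1)^2,|\rho-1|\}\le6p(\sqrt\rho-1)^2.$$
If $p>2y$, the left side vanishes unless $\rho p<y$. In that case it is at most $y/2$, while $\rho<\frac12$ gives $(\sqrt\rho-1)^2\ge\frac1{12}$. This proves (14).

Let $y(n)=\beta n\,\mathbb 1\{n\ge n_0\}$, and define
$$\Psi_t=\sum_b\Phi\big(p_t(b),\,y(N_t(b))\big).$$
Then $\Psi_t\ge0$ and $\Psi_0=1$.

**Step 3: the drift.** Condition on $H_t$ and $A_t=a$, and let $n=N_t(a)$.

The function $p\mapsto p\log p-\Phi(p,y)$ is convex, and each $p_t(b)$ is a martingale. For $b\ne a$, the expected increase of the $b$th term of $\Psi$ is therefore at most that of $p_t(b)\log p_t(b)$. The latter equals the $b$th term of (1). Together, these arms contribute at most $o_t(a)$.

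For the term $b=a$ there are three cases.

- If $n<n_0$, its expected increase is at most zero, since $\Phi(p,y)\le\Phi(p,0)=p$.
- If the round is high, then $p_{t+1}(a)\ge2\beta n\ge\beta(n+1)$. The function $\Phi$ is on its linear branch both before and after the pull, so the expected increase is exactly $-\beta/2$.
- Otherwise, monotonicity in $y$, (14) and (13) bound the expected increase by $12(4\beta\Lambda+W_t)$.

Sum up to the bounded stopping time $\tau$ and apply Proposition 6.3:
$$0\le\mathbb E\Psi_\tau\le2+48\beta\Lambda\,\mathbb EU+12\,\mathbb E\sum_{t<\tau}W_t-\frac\beta2\,\mathbb E[\tau-U].$$
Since $\beta\Lambda\asymp\gamma$, Step 1 and Lemma D.4 show that the positive terms on the right are $O(1)$. Hence $\mathbb E[\tau-U]\lesssim1/\beta\asymp\Lambda/\gamma$. Adding $\mathbb EU\lesssim1/\gamma$ proves Proposition D.1, and with it Theorem 6.1. ∎
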